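# A Counting Converse for Multi-Server Coded Caching with Uncoded Placement and Non-Redundant MDS Storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delivery of $N$ files from $P$ servers to $K\le N$ cache-equipped users is considered, where each user is connected to $\rho$ randomly chosen servers. The user caches are uncoded, and each file segment is stored separately with a $(P,\rho)$ MDS code, so that a server holds $N/\rho$ files' worth of data. Under these assumptions, a short, self-contained proof is given that the scheme of Mital, Gündüz and Ling minimizes the average worst-case latency of *successive* transmissions, for any distribution of the topology that is invariant under relabeling the users. The converse consists of one pigeonhole argument and one average, and uses no index coding theorem, entropy inequality or linear program. It bounds each server individually, and therefore also gives optimality for *parallel* transmissions under the same assumptions. An example shows that the minimum cover scheme, proposed for servers with redundant storage, is not optimal in general.

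## I. Introduction

Coded caching uses data placed at the users in advance to make one transmission useful to several of them [2]. Coded storage at small-cell base stations (SBSs) lets a user retrieve a file from whichever stations it can reach [3]. Mital, Gündüz and Ling [1] combined the two in a network where each user reaches $\rho$ of $P$ servers, chosen at random after the memories have been filled. For servers that each store a fraction $1/\rho$ of the library, they gave a scheme, computed its average latency under successive transmissions, and concluded that it is optimal among schemes with uncoded user caches and maximum distance separable (MDS) coded server storage.

The converse in [1, Sec. V] associates an index coding problem with each server, applies the acyclic subgraph bound to each problem, and minimizes over the segment sizes by linear programming. This presupposes that a user gains nothing by decoding its $\rho$ messages jointly. It also takes the size of a segment to depend only on the number of users that cache it.

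In this work, we give a more elementary proof that needs neither assumption. The main observation is that the contents of any $\rho$ servers can be prescribed independently. For each user of a given server, we may therefore freeze the contents of that user's other servers. The message of the given server must then distinguish many values of its own content, and counting these values bounds its length (Lemma 4). Averaging the count gives the latency of the scheme, to within one bit per server (Theorem 5). The argument covers non-linear codes, joint decoding, asymmetric placement and positive error probability, and it extends to parallel transmissions (Corollary 9).

The theorem concerns non-redundant storage. It is further asserted in [1, Sec. V-A] that a *minimum cover* scheme is optimal with redundant storage, for capacities up to $2N/P$. We do not prove that assertion, since it is false as stated (Example 8).

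In [4] and [5], the optimal single-server rate under uncoded placement is found by ordering the users and keeping the segments that no earlier user caches. We use the same selection of segments. Short single-server proofs that end with Jensen's inequality appear in [6] and [7]. The closest to ours is that of Tuninetti [7, App. A], in which only a subset of the users is active. Our averaging step is the same as the one there, and we claim no novelty for it.

The pigeonhole step is a counting form of the acyclic bound of [8], in the spirit of the confusion graphs of [9]. The single-server converses do not apply directly here, because a user hears several coded servers. Using them would require a reduction to one server, followed by their own information-theoretic argument. Our contribution is the freezing step, which lets one count do both jobs. We know of no earlier proof of the multi-server result other than [1].

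Another line of work routes fractions of coded multicast messages through relay networks with random topology [10]. Example 8 adapts that idea to servers holding only coded data.

***Notations.*** We write $[n]=\{1,\dots,n\}$, and $|\cdot|$ for the size of a set or the length of a bit string. We set $\binom ab=0$ when $b>a$.

## II. Problem Setting

There are servers $\mathrm S_1,\dots,\mathrm S_P$, users $\mathrm U_1,\dots,\mathrm U_K$, and $N\ge K$ independent, uniformly distributed files $W_1,\dots,W_N$ of $F$ bits each. A user caches at most $M_UF$ bits, where $0\le M_U\le N$, and a server stores $M_SF$ bits. We put
$$t\triangleq KM_U/N,\qquad \alpha\triangleq\rho/P,$$
and take $M_S=N/\rho$ unless stated otherwise.

After the placement, a *topology* $\tau$ and a demand vector $\mathbf d\in[N]^K$ are revealed. The topology connects $\mathrm U_k$ to a set $\mathcal Z_k$ of $\rho$ servers. Let $\mathcal K_p$ be the set of users connected to $\mathrm S_p$, and let $q_p\triangleq|\mathcal K_p|$.

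A distribution of $\tau$ is *exchangeable* if it is invariant under permutations of the users. This includes *uniform connectivity*, where the $\mathcal Z_k$ are independent and uniform. It also includes the distributions of [1, Sec. IV], under which topologies with the same multiset $\{q_1,\dots,q_P\}$ are equally likely.

### A. Formal Problem Statement

Server $\mathrm S_p$ sends to the users in $\mathcal K_p$ a message $X_p$ of $FR_p(\tau,\mathbf d)$ bits, which is a function of $\tau$, $\mathbf d$ and its stored content. User $\mathrm U_k$ estimates $W_{d_k}$ as a function of $\tau$, $\mathbf d$, its cache and $(X_p)_{p\in\mathcal Z_k}$. The error probability of a scheme is the largest probability of a wrong estimate over all $\tau$, $\mathbf d$ and $k$. The worst-case latencies of successive and parallel transmissions are
$$T_{sd}(\tau)\triangleq\max_{\mathbf d}\sum_{p=1}^P R_p(\tau,\mathbf d),\qquad T_{pd}(\tau)\triangleq\max_{\mathbf d}\max_{p}R_p(\tau,\mathbf d).$$
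Optimality refers to the limit of large $F$ and vanishing error probability, within the following class of schemes from [1, Sec. V].

**Definition 1.** A scheme is *admissible* if it has the following two properties.

1. *Uncoded caches.* Each file $W_n$ is partitioned into possibly empty segments $W_{n,\mathcal A}$, $\mathcal A\subseteq[K]$, and $\mathrm U_k$ caches exactly the segments with $k\in\mathcal A$.
2. *MDS-coded storage.* Each segment is encoded on its own into subsegments $C^1_{n,\mathcal A},\dots,C^P_{n,\mathcal A}$ of $|W_{n,\mathcal A}|/\rho$ bits each, any $\rho$ of which determine the segment. Server $\mathrm S_p$ stores all the $C^p_{n,\mathcal A}$.

The codes may be non-linear and may vary with the segment. The delivery and decoding functions are unrestricted.

## III. Coded Distributed Storage and Caching Scheme

We recall the scheme of [1], which builds on [2]. Suppose first that $t$ is an integer, and take $F$ suitably divisible.

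### A. Placement Phase

Each file is split into equal segments $W_{n,\mathcal A}$ with $|\mathcal A|=t$, so each user caches a fraction $t/K=M_U/N$ of the library. Each segment is stored with a $(P,\rho)$ Reed–Solomon code.

### B. Delivery Phase

For each $(t+1)$-set $\mathcal H\subseteq[K]$ that meets $\mathcal K_p$, server $\mathrm S_p$ sends
$$\bigoplus_{k\in\mathcal H\cap\mathcal K_p}C^p_{d_k,\mathcal H\setminus\{k\}}.$$
A user $k\in\mathcal H\cap\mathcal K_p$ can compute every term except its own from its cache. It thus obtains $\rho$ subsegments of each missing segment, and decodes without error.

Each transmission has $F/\big(\rho\binom Kt\big)$ bits. Hence $R_p=r_{q_p}(t)$ for every $\tau$ and $\mathbf d$, where, for integers $0\le q,s\le K$,
$$r_q(s)\triangleq\frac{\binom K{s+1}-\binom{K-q}{s+1}}{\rho\binom Ks}
=\frac1\rho\sum_{j=1}^q\frac{\binom{K-j}{s}}{\binom Ks}
=\frac1\rho\sum_{j=1}^q\frac{\binom{K-s}{j}}{\binom Kj}.\tag{1}$$
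The first sum sorts the $(s+1)$-sets that meet $[q]$ by their least element $j$. In both sums, the $j$-th term is the probability that a random $s$-subset and an independent random $j$-subset of $[K]$ are disjoint.

We extend $r_q$ to $[0,K]$ by linear interpolation. Memory-sharing between $\lfloor t\rfloor$ and $\lceil t\rceil$ is admissible, and attains $R_p=r_{q_p}(t)$ for non-integer $t$ as $F\to\infty$.

The function $r_q$ is non-increasing and convex. This follows from the last form in (1), since
$$\binom{K-s}{j}-\binom{K-s-1}{j}=\binom{K-s-1}{j-1}$$
is non-negative and non-increasing in $s$.

## IV. Successive SBS Transmissions

The next two statements are [1, Thm. 6 and Cor. 7].

**Theorem 2.** *The scheme of Section III has $T_{sd}(\tau)=\sum_p r_{q_p}(t)$. For integer $t$ and any distribution of $\tau$, with $w_i\triangleq\frac1P\sum_p\Pr\{q_p=i\}$,*
$$\mathbb E[T_{sd}]=\frac1\alpha\,\frac{K-t}{t+1}-\frac1{\alpha\binom Kt}\sum_{i=0}^K w_i\binom{K-i}{t+1}.\tag{2}$$

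*Proof.* Since $R_p=r_{q_p}(t)$, we have $\mathbb E[T_{sd}]=P\sum_i w_i\,r_i(t)$. Substitute the definition of $r_i(t)$. ∎

**Corollary 3.** *For integer $t$ and uniform connectivity, the scheme has*
$$\mathbb E[T_{sd}]=\frac{K-t}{t+1}\cdot\frac{1-(1-\alpha)^{t+1}}{\alpha}.\tag{3}$$

*Proof.* Each of the $P\binom K{t+1}$ pairs $(p,\mathcal H)$ contributes $1/\big(\rho\binom Kt\big)$ to the latency with probability $1-(1-\alpha)^{t+1}$, and zero otherwise. ∎

## V. Lower Bound

Consider an admissible scheme. Fix a topology, a demand vector with distinct entries, a server $\mathrm S_p$, and an ordering $u_1,\dots,u_q$ of $\mathcal K_p$. Call $C^p_{d_{u_j},\mathcal A}$ *leading* if $\mathcal A$ contains none of $u_1,\dots,u_j$. The leading subsegments have total length
$$L\triangleq\frac1\rho\sum_{j=1}^q\ \sum_{\mathcal A:\ \mathcal A\cap\{u_1,\dots,u_j\}=\emptyset}|W_{d_{u_j},\mathcal A}|.\tag{4}$$

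**Lemma 4.** *If the error probability is at most $1/(2K)$, then $FR_p\ge L-1$.*

*Proof.* Let $k\in\mathcal K_p$. Write $y$ for the content of $\mathrm S_p$, and $z$ for the contents of the other servers in $\mathcal Z_k$. The pair $(y,z)$ has $NF$ bits and determines the library, so libraries correspond bijectively to all such pairs. By averaging, we can fix a value $z_k$ such that $\mathrm U_k$ errs on the library $(y,z_k)$ for at most a fraction $1/(2K)$ of the values $y$.

Call $y$ *good* if every $k\in\mathcal K_p$ decodes correctly on its own library $(y,z_k)$. At least half of all $y$ are good. We can therefore fix the non-leading subsegments of $y$ so that at least $2^{L-1}$ of the $2^L$ completions are good. It suffices to show that these produce different messages $X_p$.

Let $y\ne y'$ be two of them. Let $j$ be the least index such that they differ in a subsegment of file $d_{u_j}$, and put $k=u_j$. Any subsegment $C^p_{n,\mathcal A}$ in which they differ is leading and has $n=d_{u_i}$ with $i\ge j$, so $k\notin\mathcal A$. Thus the libraries $(y,z_k)$ and $(y',z_k)$ agree on all $\rho$ subsegments in $\mathcal Z_k$ of every segment that $\mathrm U_k$ caches.

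These two libraries therefore give $\mathrm U_k$ the same cache content, and the same messages from its other servers. They have different files $W_{d_k}$, and $\mathrm U_k$ decodes both correctly. Hence $y$ and $y'$ produce different messages $X_p$. ∎

**Theorem 5.** *Let $N\ge K$ and $M_S=N/\rho$, and consider an admissible scheme with error probability at most $1/(2K)$. For every exchangeable distribution of the topology,*
$$\mathbb E[T_{sd}]\ \ge\ \mathbb E\Big[\sum_{p=1}^P r_{q_p}(t)\Big]-\frac PF.\tag{5}$$
*If $|W_{n,\mathcal A}|$ depends only on $|\mathcal A|$, then (5) holds without the expectations, for every topology.*

*In particular, for exchangeable distributions the scheme of Section III is optimal among admissible schemes. For integer $t$, the minimum average latency is (2), which equals (3) under uniform connectivity.*

*Proof.* Fix $\tau$ and $p$, and let $\mathcal K_p=\{k_1,\dots,k_q\}$. Choose a uniform permutation $\pi$ of $[K]$ and, independently, a uniform demand vector $\mathbf d$ with distinct entries. Let $\pi\tau$ be the topology in which $\mathrm U_{\pi(k)}$ takes over the connections of $\mathrm U_k$. Apply Lemma 4 to $(\pi\tau,\mathbf d)$ with $u_j=\pi(k_j)$.

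Let $\sigma$ be the number of users that cache a uniformly chosen bit of the library. The cache constraint gives $\mathbb E[\sigma]\le t$. In (4), the set $\{u_1,\dots,u_j\}$ is a uniform $j$-subset of $[K]$, and $d_{u_j}$ is uniform on $[N]$ and independent of it. By (1), Jensen's inequality and monotonicity,
$$\mathbb E[L]=\frac1N\sum_{n,\mathcal A}|W_{n,\mathcal A}|\cdot\frac1\rho\sum_{j=1}^q\frac{\binom{K-|\mathcal A|}{j}}{\binom Kj}
=F\,\mathbb E[r_q(\sigma)]\ \ge\ F\,r_q(t).$$
Consequently,
$$\mathbb E_{\pi,\mathbf d}\big[R_p(\pi\tau,\mathbf d)\big]\ \ge\ r_{q_p}(t)-\frac1F.\tag{6}$$
Now sum over $p$, bound the average over $\mathbf d$ by the maximum, and average over $\tau$. Since $\pi\tau$ is distributed as $\tau$, this gives (5).

If $|W_{n,\mathcal A}|$ depends only on $|\mathcal A|$, then $L$ is the same for all $\pi$ and $\mathbf d$. So (6) holds without the expectation, in particular when $\pi$ is the identity. ∎

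This completes the proof of optimality. The rest of the section relates it to the other statements of [1, Sec. V].

**Remark 6.** Lemma 4 contains the multi-server index coding bound [1, Thm. 8], in the form in which it is used there. Let $\mathcal J_p$ be a set of pairs $(k,\mathcal A)$ with $k\in\mathcal K_p\setminus\mathcal A$. Suppose that it is acyclic under the edges $(k,\mathcal A)\to(k',\mathcal A')$ for $k'\in\mathcal A$.

Among the users that occur as first entries in $\mathcal J_p$, write $k\to k'$ if $k'\in\mathcal A$ for some $(k,\mathcal A)\in\mathcal J_p$. A cycle of users would give a cycle in $\mathcal J_p$. So these users can be ordered with all arrows pointing forward, and the rest of $\mathcal K_p$ placed last. Every pair in $\mathcal J_p$ then indexes a leading subsegment, whence, for distinct demands,
$$F\sum_p R_p\ \ge\ \sum_p\sum_{(k,\mathcal A)\in\mathcal J_p}|C^p_{d_k,\mathcal A}|-P.$$

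In [1], the bound is formulated for any $M_S$, for $P$ separate index coding problems, each decoded from its own $X_p$. For such a problem, the proof of Lemma 4 applies with $y$ the tuple of its messages and no $z_k$, whatever the message lengths.

**Example 7.** The expectations in (5) cannot be dropped for asymmetric placements. Take $K=N=P=4$ and $\rho=M_U=2$. Connect $\mathrm U_1,\mathrm U_2$ to $\mathrm S_1,\mathrm S_2$, and $\mathrm U_3,\mathrm U_4$ to $\mathrm S_3,\mathrm S_4$. Let $\mathrm U_1,\mathrm U_3$ cache the first half of every file, and $\mathrm U_2,\mathrm U_4$ the second half. One XOR of $F/4$ bits from each server suffices, so $T_{sd}=1$ on this topology, whereas $\sum_p r_{q_p}(2)=4/3$.

### A. Redundancy in Server Storage

When $M_S=N/m$ for an integer $m<\rho$, the scheme of [1, Sec. IV-A] stores the segments with a $(P,m)$ MDS code. For each $(t+1)$-set $\mathcal H$, it picks a smallest set of servers of which every user in $\mathcal H$ reaches at least $m$. Each chosen server sends one message of the length of a subsegment. The following example improves on this minimum cover scheme with the same placement and storage.

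**Example 8.** Take $P=K=N=5$, $\rho=t=4$ and $m=3$, so that $M_S=5/3<2N/P$. Connect $\mathrm U_k$ to every server except $\mathrm S_k$. The only set $\mathcal H$ is $[5]$. Three servers cannot cover it, because some user reaches only two of them. A subsegment has $F/15$ bits, so the minimum cover scheme has latency $4/15$.

Let the storage code be linear over a field $\mathbb F$, and put $B=\sum_k W_{d_k,[5]\setminus\{k\}}$. Each user can decode from $B$ and its cache. By linearity, $\mathrm S_p$ can compute the $p$-th coded subsegment $c_p$ of $B$. Working four symbols at a time, regard $c_p$ as a vector in $\mathbb F^4$. Let $v_1,\dots,v_4$ be the standard basis and $v_5$ their sum, so that any four of the $v_p$ are independent. Server $\mathrm S_p$ sends $c_p$ modulo the line $\mathbb Fv_p$, which takes three symbols.

By the MDS property, the four subsegments at the servers of $\mathrm U_k$ satisfy a relation $\sum_{p\ne k}\lambda_pc_p=0$ with all $\lambda_p\ne0$. Two codewords consistent with what $\mathrm U_k$ receives differ by $a_pv_p$ at each $p\ne k$, for some scalars $a_p$. Then $\sum_{p\ne k}\lambda_pa_pv_p=0$, which forces every $a_p=0$. Hence each user recovers $B$, and
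$$T_{sd}=5\cdot\frac34\cdot\frac1{15}=\frac14<\frac4{15}.$$
Using this delivery on this topology, and minimum covers on all others, also lowers the average latency under uniform connectivity.

## VI. Parallel SBS Transmissions

Since (6) concerns a single server, it also supplies a converse for parallel transmissions, for which [1] gives only an achievable latency.

**Corollary 9.** *Under the assumptions of Theorem 5, for every exchangeable distribution of the topology,*
$$\mathbb E[T_{pd}]\ \ge\ \mathbb E\big[\max_p r_{q_p}(t)\big]-\frac1F.$$
*The scheme of Section III is therefore also optimal among admissible schemes for parallel transmissions.*

*Proof.* For each $\tau$, apply (6) to a server that maximizes $r_{q_p}(t)$, and use $R_p(\pi\tau,\mathbf d)\le T_{pd}(\pi\tau)$. Then average over $\tau$. The scheme attains $T_{pd}=\max_p r_{q_p}(t)$ on every topology. ∎

## VII. Conclusions and Future Work

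For $N\ge K$, uncoded user caches, non-redundant segment-wise MDS storage and exchangeable topologies, the scheme of [1] is optimal for both successive and parallel transmissions. The reason is that any $\rho$ servers hold independent contents, so the rate of each server can be bounded by a count of its own.

With redundant storage this independence is lost, and minimum covers are not always optimal. The optimal latency in that regime is not determined here. It would also be interesting to know whether coding across segments or files at the servers can improve on (3).
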